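# Sharp relations between the single-row and the multi-row facility layout problem

Claude

*Autonomous unpublished manuscript*

The Multi-Row Facility Layout Problem (MRFLP) is the task of placing $n$ one-dimensional departments in $m$ rows so that a weighted sum of horizontal center-to-center distances is minimal. Let $v_m^*$ be its optimal value. Dahlbeck, Fischer and Hungerländer proved that $v_2^*\le\frac{n-2}{n-1}v_1^*$, and that $v_m^*\le v_1^*/m$ if all lengths are equal. We strengthen the first bound and extend the second to unequal lengths. For $n\ge3$ departments with at most $k$ distinct lengths and $m\le\min\{n,k+1\}$ rows, the worst-case value of $v_m^*/v_1^*$ is exactly $1-\frac{m-1}{\min\{n-1,2k\}}$. This settles the double-row case for all $n\ge3$ and all $k$. If $n$ is unrestricted, the worst case is exactly $\frac{k+1}{2m}$ whenever $k+1$ divides $m$. For the other $m>k+1$ we determine it up to a factor that tends to one as $m\to\infty$, uniformly in $k$. Finally, if $\rho$ is the ratio of the largest to the smallest length, then $v_m^*\le\frac{1+2\log_2\rho}{m+2\log_2\rho}v_1^*$, and the logarithmic order in $\rho$ cannot be improved.

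**Key words.** Facilities planning and design; Row Layout Problem; Worst-case analysis

## 1 Introduction

An instance of the MRFLP consists of departments $[n]:=\{1,\dots,n\}$ with lengths $\ell_i>0$, weights $w_{ij}=w_{ji}\ge0$, and a number $m$ of rows. A layout specifies a row $r_i$ and a center $p_i$ for each department, and the optimal value is

$$
\begin{aligned}
v_m^*:=\min_{r\in[m]^n,\ p\in\mathbb R^n}\ &\sum_{i<j}w_{ij}|p_i-p_j|\\
\text{s.t. }\ &|p_i-p_j|\ge\frac{\ell_i+\ell_j}{2}\qquad\text{for } i<j \text{ with } r_i=r_j .
\end{aligned}
$$

The case $m=1$ is the Single-Row Facility Layout Problem (SRFLP), which goes back to Simmons [11]. Strong exact methods and heuristics are available for it, see, e.g., [9, 10]. The Double-Row Facility Layout Problem (DRFLP) [3], where $m=2$, is much harder in practice. We refer to [6] for exact methods with several rows, to [4] for combinatorial lower bounds and to [1] for a survey. It is therefore useful to know how much is guaranteed to be saved when a single-row layout is turned into a multi-row layout.

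Dahlbeck, Fischer and Hungerländer [5] gave two answers, which to our knowledge are the best so far. They proved

$$v_m^*\le\frac{v_1^*}{m}\quad\text{for equal lengths},\qquad\qquad v_2^*\le\frac{n-2}{n-1}\,v_1^*\quad\text{for arbitrary lengths},\tag{1}$$

see [5, Corollary 6 and Proposition 9]. They also showed that the second factor is tight, using instances with $n-2$ distinct, rapidly growing lengths [5, Theorem 12]. As soon as two lengths differ, the guarantee in (1) tends to one with $n$, and it does not improve with a third row. The following example shows that some loss is unavoidable.

**Example 1.** *Let $\ell_1=\ell_2=\ell_3=1$ and $\ell_4=\ell_5=M$, with non-zero weights $w_{12}=w_{23}=1$ and $w_{14}=w_{15}=2/M$.*

- *The single-row layout $(4,1,2,3,5)$ has value $4+6/M$.*
- *Placing $(5,1,2,3)$ in one row and $4$ directly opposite $1$ gives the value $3+1/M$.*

*By Lemma 7 and Theorem 8 below, $v_2^*/v_1^*\to3/4$ as $M\to\infty$, and no instance with two lengths, of any size, has a ratio above $3/4$.*

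### 1.1 Main contribution

Let $\gamma_n(m,k)$ be the supremum of $v_m^*/v_1^*$ over all instances with $n$ departments and at most $k$ distinct lengths, and let $\gamma(m,k):=\sup_n\gamma_n(m,k)$. In such suprema we exclude instances whose weights are all zero. Section 2 contains the following results.

- Let $n\ge3$ and $m\le n$. If $m\le k+1$ or $n\le2k+1$, then
$$\gamma_n(m,k)=1-\frac{m-1}{\min\{n-1,2k\}}.$$
In particular, $v_2^*\le(1-\frac1{2k})v_1^*$ for every $n$, and the sharp factor for unrestricted lengths is $\frac{n-m}{n-1}$.
- If $k+1$ divides $m$, then $\gamma(m,k)=\frac{k+1}{2m}$.
- For all $m\ge k+1$, uniformly in $k$,
$$\gamma(m,k)=\Big(1+O\big(\sqrt{(\ln m)/m}\,\big)\Big)\,\varphi\Big(\frac m{k+1}\Big),\qquad\text{where }\ \varphi(z):=\max_{q=1,2,\dots}\frac{2q-z}{2q^2}.$$

Section 3 deals with instances that may have many distinct lengths.

- With $\rho:=\max_i\ell_i/\min_i\ell_i$ we have $v_m^*\le\frac{1+2\log_2\rho}{m+2\log_2\rho}v_1^*$ and $v_2^*\le\frac{1+\log_2\rho}{2+\log_2\rho}v_1^*$.
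- For every finite set of permitted lengths and every $m\ge2$, we determine both the worst-case ratio and its distance from one up to absolute constant factors. It follows that the order $\log\rho$ is best possible.

We take two ideas from [5]. The first is to average distances over a family of layouts derived from one single-row layout. The second is to obtain bad instances from rapidly growing lengths with inversely proportional weights. The repair step in Section 2.3 is randomized rounding with alteration, as used for intervals in [2].

## 2 The multi-row facility layout problem with few distinct lengths

We prove upper bounds in Section 2.1 and matching lower bounds in Section 2.2. Section 2.3 treats the remaining numbers of rows.

### 2.1 Relation between single- and multi-row layouts

In all proofs of upper bounds, we number the departments so that the space-free layout $\pi=(1,\dots,n)$ is an optimal single-row layout. Department $i$ *covers* a point $x$ if $|p_i-x|<\ell_i/2$.

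**Lemma 2.** *Let $p\in\mathbb R^n$ be a random vector such that, in every outcome, all but finitely many points are covered by at most $m$ departments. If*
$$\mathbb E|p_{i+1}-p_i|\le\lambda\,\frac{\ell_i+\ell_{i+1}}2,\qquad i\in[n-1],$$
*then $v_m^*\le\lambda v_1^*$.*

*Proof.* The covered intervals are open, so no point at all is covered more than $m$ times. We assign rows by the classical greedy coloring of intervals, see, e.g., [7]. Process the departments in the order of their left ends. The earlier departments that overlap the current one all cover the points just right of its left end. There are at most $m-1$ of them, so some row is free. Hence every outcome yields an $m$-row layout.

By the triangle inequality, $\mathbb E|p_i-p_j|$ is at most $\lambda$ times the distance of $i$ and $j$ in $\pi$. So the expected objective value is at most $\lambda v_1^*$. □

The optimality of $\pi$ only serves to identify its value, so all our constructions can also be applied to a heuristic single-row layout. We first extend the second bound in (1) to $m$ rows.

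**Proposition 3.** *If $n\ge2$ and $m\le n$, then $v_m^*\le\frac{n-m}{n-1}v_1^*$.*

*Proof.* Choose $m-1$ of the $n-1$ pairs $\{i,i+1\}$ uniformly at random and cut $\pi$ there. Put the $m$ blocks in different rows, with the first department of each block directly opposite the last department of the preceding block. The distance of $i$ and $i+1$ becomes zero with probability $\frac{m-1}{n-1}$ and is unchanged otherwise. Now apply Lemma 2. □

To remove the dependence on $n$, we shorten many distances at once by deleting halves of departments. Partition the departments into *classes* $1,\dots,k$ of equal length, where empty classes are allowed.

**Definition 4.** *Consider the word*
$$\beta_0\ \ 1^-\,1\ 1^+\ \ \beta_1\ \ 2^-\,2\ 2^+\ \ \beta_2\ \cdots\ n^-\,n\ n^+\ \ \beta_n .$$
*The letters $i^-$, $i$, $i^+$ are the left half, the center and the right half of department $i$, and the letters $\beta_i$ are the borders. Suppose that some halves are marked as kept. Draw the word from left to right without spaces, each kept half $i^\pm$ as an interval of length $\ell_i/2$ and every other letter as a point. Let $p_i$ be the location of the letter $i$.*

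*Deleting the kept halves of class $j$ cuts the word into $j$-segments. The departments of class $j$ whose centers lie in one $j$-segment form its group, which may be empty. We write $G_j(i)$ for the group of the $j$-segment containing $\beta_i$.*

The distance $p_{i+1}-p_i\ge0$ is the total length of the kept halves among $i^+$ and $(i+1)^-$. So the distance condition of Lemma 2 holds whenever every half is kept with probability at most $\lambda$. The next lemma controls the number of rows.

**Lemma 5.** *Let $x$ be an interior point of a kept half of department $h$, and let $\beta_i$ be the border next to this half. Then every department covering $x$ belongs to $G_1(i)\cup\dots\cup G_k(i)$ or to the group of $h$. A point to the left (right) of the whole drawing is covered only by departments in $\bigcup_jG_j(0)$ (in $\bigcup_jG_j(n)$).*

*Proof.* For the class of $h$, the two segments next to the given half contain $\beta_i$ and $h$, respectively. For every other class $j$, the given half lies in the $j$-segment of $\beta_i$. So if a department $h'$ is in none of the listed groups, a kept half of its own class lies strictly between the letter $h'$ and the given half. This gives $|p_{h'}-x|\ge\ell_{h'}/2$. The same argument applies outside the drawing. □

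Lemma 5 applies to all but finitely many points. We now keep halves periodically, in analogy with the shifted layouts of [5, Definition 4]. Number the halves of one class by $1,2,\dots$ from left to right. Giving this class *period* $t$ means choosing a uniformly random residue $\xi$ modulo $t$ and keeping the halves whose number is congruent to $\xi$. Each half is then kept with probability $1/t$.

The segments of the class correspond to *windows* $\{a+1,\dots,a+t\}\subset\mathbb Z$ with $a\equiv\xi\pmod t$. The $y$-th department of the class lies in the segment whose window contains $2y$. A border preceded by exactly $y$ departments of the class lies in the segment whose window contains $2y+1$. Counting even numbers gives the following properties.

- **(P1)** A group has at most $\lceil t/2\rceil$ members, and two consecutive groups have at most $t$ members in total.
- **(P2)** For a fixed border $\beta_i$, the size of its group is at most the number of even integers in its window. This number is $\lfloor t/2\rfloor$ or $\lceil t/2\rceil$ and has expectation $\mu_t$, where
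$$\mu_{2q}:=q,\qquad\mu_{2q+1}:=q+\frac q{2q+1}.$$

For the last formula, note that the position of $2y+1$ in its window is uniform on $[2q+1]$. The window has $q+1$ even elements exactly if this position is even. In particular, for period $1$ the group of every border is empty.

**Proposition 6.** *Consider an instance with at most $k$ distinct lengths.*

*a) If $m\le k+1$, then $v_m^*\le\big(1-\frac{m-1}{2k}\big)v_1^*$.*

*b) If $t$ is a positive integer with $t+(k-1)\lceil t/2\rceil\le m$, then $v_m^*\le v_1^*/t$.*

*Proof.* a) Choose $m-1$ of the $k$ classes uniformly at random. Give them period $2$ and give the others period $1$. Every half is kept with probability $1-\frac{m-1}{2k}$. Each group has at most one member, and $G_j(i)=\emptyset$ for the classes of period $1$. By Lemma 5 at most $(m-1)+1$ departments cover a point, so Lemma 2 applies.

b) Give all classes period $t$. The groups in Lemma 5 are at most two consecutive groups of one class and one group of each other class. By (P1) they have at most $m$ members in total, so Lemma 2 applies with $\lambda=1/t$. □

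For $k=1$ and $t=m$, part b) is the first bound in (1). For the DRFLP, part a) only requires choosing the best of $2k$ explicit layouts.

### 2.2 Tightness of the bounds

One family of instances gives all lower bounds of this section. Fix integers $N,q\ge1$ and $b\ge0$ and a number $\omega>0$, and let $M$ be large. The instance $I(N,\omega,b,q)$ has two parts.

- The *path* consists of the departments $1,\dots,N+1$ of length $1$, with weights $w_{i(i+1)}=\omega$ for $i\in[N]$.
- There are $b$ *batches* of $q$ departments each. A department of batch $j$ has length $M^{\lceil j/2\rceil}$, and its weight to department $1$ is $2/M^{\lceil j/2\rceil}$.

All other weights are zero. There are $1+\lceil b/2\rceil$ distinct lengths, and Example 1 is $I(2,1,2,1)$.

**Lemma 7.** *Let $m,N,\omega,b,q$ be fixed. As $M\to\infty$, the instance $I(N,\omega,b,q)$ satisfies*
$$v_1^*\le\omega N+bq^2+o(1),\qquad v_m^*\ge\min_{r\in[m]}\big(\omega\lfloor N/r\rfloor+r\big)+bq-m-o(1).$$

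*Proof.* Arrange the path in its natural order. Put the odd batches to its left and the even batches to its right, with indices increasing outwards. The $y$-th department of a batch with length $M^j$ has distance $(y-\frac12)M^j+O(M^{j-1})$ from department $1$. Each batch therefore contributes $\sum_{y=1}^q(2y-1)+o(1)=q^2+o(1)$. This proves the first inequality.

Now take an optimal $m$-row layout, and let $S$ be the distance between the leftmost and the rightmost center of the path. The path contributes at least $\omega S$. Since $v_m^*\le v_1^*=O(1)$, we have $S=O(1)$.

Let $x$ be a point covered by the largest number $r\in[m]$ of path departments. Any $r+1$ centers of the path span a distance of at least $1$, because otherwise their departments would cover a common point. Hence $S\ge\lfloor N/r\rfloor$.

At most $m-r$ batch departments cover $x$. Any other batch department, of length $\ell\ge M$, has distance at least $\frac\ell2-S-\frac12$ from department $1$ and so contributes at least $1-o(1)$. The total value is at least $\omega\lfloor N/r\rfloor+bq-(m-r)-o(1)$. □

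We can now prove our main result.

**Theorem 8.** *Let $m$ and $k$ be positive integers.*

*a) Let $n\ge3$ and $m\le n$. If $m\le k+1$ or $n\le2k+1$, then $\gamma_n(m,k)=1-\frac{m-1}{\min\{n-1,2k\}}$.*

*b) If $m\le k+1$, then $\gamma(m,k)=1-\frac{m-1}{2k}$.*

*c) We always have $\gamma(m,k)\ge\varphi\big(\frac m{k+1}\big)$. If $k+1$ divides $m$, then $\gamma(m,k)=\frac{k+1}{2m}$.*

*Proof.* a) The upper bounds are Proposition 3 and Proposition 6 a). For the lower bound, first let $n\le2k+1$. The instance $I(2,1,n-3,1)$ has $n$ departments and at most $k$ lengths. Since $\lfloor2/r\rfloor+r\ge3$ for all $r\ge1$, Lemma 7 gives
$$v_1^*\le n-1+o(1),\qquad v_m^*\ge n-m-o(1).$$
If $n>2k+1$, take this instance with $2k+1$ departments and add departments of length $1$ with zero weights. This changes neither optimal value.

b) This follows from a) and Proposition 6 a).

c) Let $q\ge1$ be an integer and put $N=m!$. The instance $I(N,4q^2/N,2k-2,q)$ has $k$ lengths. For $r\in[m]$ we have $\omega\lfloor N/r\rfloor+r=4q^2/r+r\ge4q$. By Lemma 7,
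$$\gamma(m,k)\ge\frac{4q+2(k-1)q-m}{4q^2+2(k-1)q^2}=\frac{2q-m/(k+1)}{2q^2}.$$
Maximizing over $q$ proves the first claim. If $m=(k+1)q$, the right-hand side equals $\frac1{2q}=\frac{k+1}{2m}$. Proposition 6 b) with $t=2q$ gives the matching upper bound. □

### 2.3 The remaining numbers of rows

We show that the lower bound in Theorem 8 c) is asymptotically exact for $m\ge k+1$. We need two properties of $\varphi$.

First, the line $z\mapsto(2q-z)/(2q^2)$ passes through the points $(\mu_t,1/t)$ for $t=2q-1,2q,2q+1$, and its slope increases with $q$. So the piecewise linear interpolation of the points $(\mu_t,1/t)$, $t\ge1$, is convex and equals $\varphi$ on $[0,\infty)$.

Second, $z^2(2q-z)$ is non-decreasing on $[0,4q/3]$, and $\mu_{2q+1}\le4q/3$ for $q\ge1$. Hence $z^2\varphi(z)$ is non-decreasing on $[0,\infty)$.

We also use Hoeffding's inequality [8]: a sum of at most $k$ independent random variables with values in $[0,1]$ exceeds its mean by $\tau>0$ or more with probability at most $\exp(-2\tau^2/k)$.

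**Theorem 9.** *Let $m\ge k+1$ and $\varepsilon:=(1+\sqrt{k\ln m})/m$. Then $\varepsilon<1$ and*
$$\varphi\Big(\frac m{k+1}\Big)\le\gamma(m,k)\le\Big(\frac1{(1-\varepsilon)^2}+\frac2m\Big)\varphi\Big(\frac m{k+1}\Big).$$

*Proof.* The lower bound is Theorem 8 c). We have $\varepsilon<1$ because $k\le m-1$ and $\ln m<m-1$. Put
$$\tau:=\sqrt{k\ln m},\qquad z_0:=\frac m{k+1},\qquad z:=(1-\varepsilon)z_0=\frac{m-1-\tau}{k+1}.$$
The second property of $\varphi$ gives $\varphi(z)\le(1-\varepsilon)^{-2}\varphi(z_0)$. Taking $q=m$ in the definition of $\varphi$ gives $\varphi(z_0)\ge\frac1{2m}$. So it suffices to prove
$$\gamma(m,k)\le\varphi(z)+m^{-2}.\tag{2}$$
If $z\le1$, then $\gamma(m,k)\le\gamma(k+1,k)=\frac12=\varphi(1)\le\varphi(z)$. So let $z>1$. We divide the proof of (2) into three parts.

1\) *Initial choice.* Choose $t\ge2$ with $\mu_t\le z\le\mu_{t+1}$, and put $q:=\lfloor t/2\rfloor\ge1$. Independently for each class $j$, choose a random period $t_j\in\{t,t+1\}$ with $\mathbb E\mu_{t_j}=z$, and then its random residue. Since $\varphi$ is linear on $[\mu_t,\mu_{t+1}]$, each half is kept with probability $\mathbb E[1/t_j]=\varphi(z)$.

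Every window has $q$ or $q+1$ even elements. Call a group *large* if it has $q+1$ members. By (P2), each $G_j(i)$ is large with probability at most $z-q$.

2\) *Repair.* Define the positive integer
$$B:=m-1-(k+1)q=(k+1)(z-q)+\tau .$$
A large group has at least two members, so its segment contains a border. We call the first such border its *start*. A large group of class $j$ with start $\beta_i$ is *crowded* if at least $B$ of the groups $G_{j'}(i)$, $j'\ne j$, are large.

Simultaneously for all crowded groups, we additionally keep the right half of the first member. This splits each crowded group into groups of sizes $1$ and $q$ and leaves all other segments unchanged.

After the repair, at most $B$ of the groups $G_1(i),\dots,G_k(i)$ are large, for every $i$. Indeed, among the large ones take a group whose start is latest. The segments of the others contain this start. The chosen group was not crowded, so there are at most $B-1$ others. By Lemma 5, a point is now covered by at most $kq+B+(q+1)=m$ departments.

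3\) *Cost of the repair.* Fix a half, and condition on the period and the residue of its class. The half can be added only if one particular group, with a now fixed start, is crowded. This requires at least $B\ge(k-1)(z-q)+\tau$ out of $k-1$ independent events, each of probability at most $z-q$. By Hoeffding's inequality this has probability at most $\exp(-2\tau^2/k)=m^{-2}$.

Thus every half is kept with probability at most $\varphi(z)+m^{-2}$, and Lemma 2 gives (2). □

Some error term is necessary. For $k=1$ and $m=3$ we have $\varphi(3/2)=5/16$, whereas Lemma 7 applied to $I(3,1,0,1)$ and the inequality $v_3^*\ge1$ for four departments of length one on a path give $\gamma(3,1)\ge1/3$.

## 3 The multi-row facility layout problem with a bounded length ratio

The bounds of Section 2 treat almost equal lengths as different. In Section 3.1 we give a construction that takes the sizes of the lengths into account. In Section 3.2 we show that it gives the right order for every finite set of lengths.

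### 3.1 Relation between the optimal values and the length ratio

We shrink each department to a core that contains its center. The cores are placed in a single row, and the remaining parts have to fit into the other $m-1$ rows.

**Definition 10.** *For a finite list $\Delta$ of positive numbers, let $h_\Delta(e)$ be the sum of all entries of $\Delta$ that are at most $e$. A splitting writes each length as*
$$\ell_i=f_i+e_i+g_i,\qquad e_i>0,\quad f_i,g_i\ge0,\quad|f_i-g_i|\le e_i .$$
*The part of length $e_i$ is the core of department $i$. The splitting is $m$-admissible if there are lists $\Delta$ and $\Delta'$, with at most $m-1$ entries in total, such that $f_i\le h_\Delta(e_i)$ and $g_i\le h_{\Delta'}(e_i)$ for all $i\in[n]$.*

**Lemma 11.** *If there is a random $m$-admissible splitting with $\mathbb Ee_i\le\lambda\ell_i$ for all $i\in[n]$, then $v_m^*\le\lambda v_1^*$.*

*Proof.* Fix the splitting and place the cores side by side in the order of $\pi$. According to one fair coin, attach all $f$-parts on the left and all $g$-parts on the right of their cores, or the other way round. The center $p_i$ differs from the midpoint of its core by $\pm(f_i-g_i)/2$, so it lies in the core. Hence $p_{i+1}\ge p_i$, and the average of $p_{i+1}-p_i$ over the coin is $(e_i+e_{i+1})/2$.

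Let $\delta_1\le\dots\le\delta_s$ be the entries of $\Delta$. We claim that no point is interior to $s+1$ of the $f$-parts. By symmetry, let these parts be attached on the left. Assume that $x$ is interior to the $f$-parts of $i_1<\dots<i_{s+1}$. Then $x$ lies to the left of the core of $i_1$, so
$$h_\Delta(e_{i_j})\ge f_{i_j}>e_{i_1}+\dots+e_{i_{j-1}},\qquad j\in[s+1].$$
For $j\le s$, the inequality $h_\Delta(e)>\delta_1+\dots+\delta_{j-1}$ forces $e\ge\delta_j$. By induction we get $e_{i_j}\ge\delta_j$ for all $j\le s$. Then $h_\Delta(e_{i_{s+1}})>\delta_1+\dots+\delta_s$, which is impossible.

The same argument applies to the $g$-parts and $\Delta'$. The cores have disjoint interiors, so all but finitely many points are covered at most $m$ times. Now apply Lemma 2. □

**Theorem 12.** *Let $m\ge2$, let $\rho=\max_i\ell_i/\min_i\ell_i$ and put $L:=\log_2\rho$. Then*
$$v_m^*\le\min\Big\{\frac{1+2L}{m+2L},\ \frac{m-1+L}{2(m-1)+L}\Big\}\,v_1^* .$$

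*Proof.* Put $r:=m-1$. We start with the second bound.

1\) Write $R:=\rho^{1/r}=2^s\theta$ with an integer $s\ge0$ and $1\le\theta<2$. The lengths lie in the union of $r$ ranges of the form $[b,bR]$. Assign each department to one range containing its length. For $y>0$ let
$$\sigma_y(\ell):=(\ell-y)^+-(\ell-2y)^+=\max\{0,\min\{y,\ell-y\}\}.$$
For $\ell\in[b,bR]$ the following sum telescopes:
$$\theta\,\sigma_{b/2}(\ell)+\sum_{j=1}^{s+1}\sigma_{bR/2^j}(\ell)=\frac{\theta b}2+\Big(\ell-\frac{\theta b}2\Big)=\ell.\tag{3}$$
The coefficients on the left add up to $W:=\theta+s+1$. Since $\theta\le1+\log_2\theta$ on $[1,2]$, we have $W\le2+L/r$.

For each range, draw one of the terms $\sigma_y$ in (3) with probability proportional to its coefficient. For the departments of this range, set $f_i=\sigma_y(\ell_i)$, $g_i=0$ and $e_i=\ell_i-f_i$. If $f_i>0$, then $f_i\le y\le e_i$. So the splitting is $m$-admissible, with $\Delta$ the list of the $r$ drawn values $y$ and $\Delta'$ empty. By (3),
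$$\mathbb Ee_i=\Big(1-\frac1W\Big)\ell_i\le\frac{r+L}{2r+L}\,\ell_i ,$$
and Lemma 11 gives the second bound.

2\) Put $D:=1+2L$ and $\lambda:=D/(D+r)$, which is the first factor in the theorem. If $r\le1+L$, then $r+L\le D$, and the first bound follows from the second. So let $r>1+L$. Then $r\ge2$ and $D<2r-1\le5\lfloor r/2\rfloor$. We use the deterministic splitting
$$e_i=\lambda\ell_i,\qquad f_i=\frac{\lceil r/2\rceil}{D}\,e_i,\qquad g_i=\frac{\lfloor r/2\rfloor}{D}\,e_i .$$
Here $|f_i-g_i|\le e_i$ because $D\ge1$. After scaling the lengths, we may assume that all $e_i$ lie in $[1,\rho]$. It remains to find, for each $s\in\{\lfloor r/2\rfloor,\lceil r/2\rceil\}$, a list $\Delta$ with $s$ entries such that $h_\Delta(e)\ge se/D$ for $e\in[1,\rho]$.

Let $u:=D/s\le5$ and define the entries $\delta_1\le\dots\le\delta_s$ by
$$z_0:=0,\qquad\delta_j:=\max\{1,z_{j-1}\},\qquad z_j:=z_{j-1}+u\delta_j,\qquad j\in[s].$$
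Let $\Phi(z):=z$ for $0\le z\le1$ and $\Phi(z):=1+2\log_2z$ for $z\ge1$. Since $\Phi$ is concave on $[1,6]$ and $\Phi(6)>6$, we have $\Phi(z)\ge z$ on $[0,6]$. We distinguish two cases.

- If $z_{j-1}\le1$, then $z_j\le6$ and $\Phi(z_j)\ge z_j=\Phi(z_{j-1})+u$.
- If $z_{j-1}>1$, then $z_j=(1+u)z_{j-1}$ and $\Phi(z_j)-\Phi(z_{j-1})=\Phi(1+u)-1\ge u$.

Hence $\Phi(z_s)\ge su=D=\Phi(\rho)$, and so $z_s\ge\rho$. Given $e\in[1,\rho]$, choose $j$ with $z_{j-1}<e\le z_j$. Then $\delta_j\le e$, and therefore
$$h_\Delta(e)\ge\delta_1+\dots+\delta_j=\frac{z_j}u\ge\frac{se}D.$$
The splitting is thus $m$-admissible, and Lemma 11 completes the proof. □

For $\rho=1$, Theorem 12 is again the first bound in (1). For the test instances of [5, Section 4.2] with lengths between $5$ and $10$, it guarantees $v_2^*\le\frac23v_1^*$. The factor given by (1) for $n=50$ is $\frac{48}{49}$.

### 3.2 Prescribed sets of lengths

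Let $A$ be a finite non-empty set of positive numbers. Let $\gamma_A(m)$ be the supremum of $v_m^*/v_1^*$ over all instances with lengths in $A$. Put $b_1:=\min A$, and let $b_{j+1}$ be the smallest element of $A$ that is at least $4b_j$, as long as there is one. This yields $b_1,\dots,b_s$ with $A\subseteq\bigcup_j[b_j,4b_j)$. We call $s$ the *number of scales* of $A$.

We need two lower bounds, the first for many rows and the second for many scales.

**Lemma 13.** *Let $m\ge2$ and $q:=\lceil(m-1)/s\rceil$. Then $\gamma_A(m)\ge\frac3{16q}$.*

*Proof.* Take a hub of length $b_1$. For each $j\in[s]$, add $2q$ departments of length $b_j$ with weight $2/b_j$ to the hub. All other weights are zero. In an $m$-row layout, at most $m-1$ of the added departments cover the center of the hub, and each of the others contributes at least $1$. Hence $v_m^*\ge2qs-(m-1)\ge qs$.

In a single row, put $q$ departments of each length on either side of the hub, with lengths increasing outwards. A department of length $b_j$ then has distance at most $q(b_1+\dots+b_j)\le\frac43qb_j$ from the hub. So $v_1^*\le2qs\cdot\frac83q$, and the claim follows. □

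**Lemma 14.** *If $s\ge2$, then $\gamma_A(m)\ge1-\frac{4(m-1)}{s-1}$.*

*Proof.* Take the departments $1,\dots,2^s-1$. Department $i$ has *level* $j$ and length $b_j$ if $i$ is an odd multiple of $2^{j-1}$. A *link* is a pair of consecutive departments, and its level is that of its even member. Put $\omega_j:=2^{j-2}/b_j$ for $j\in[s]$. A link $a$ of level $j$ gets the weight $w_a=\omega_j$, and all other weights are zero. Since $\omega_{j+1}\le\omega_j/2$, we have
$$\sum_{h<j}\frac1{\omega_h}\le\frac1{\omega_j},\qquad\sum_{h>j}\omega_h\le\omega_j.\tag{4}$$

In the natural order, each link $a$ of level $j$ has the smallest distance possible in a single row, namely $\bar d_a:=(b_1+b_j)/2$. There are $2^{s-j+1}$ links of level $j$ for $j=2,\dots,s$, so
$$v_1^*=\sum_aw_a\bar d_a\ge(s-1)2^{s-2}.\tag{5}$$

Now fix an optimal $m$-row layout. Let $d_a$ be the distance of link $a$ in this layout, and let $t_a:=(d_a-\bar d_a)^+$. For a link $a=\{i,i\pm1\}$ with $i$ even and of level $j$, put
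$$T_a:=\{i\pm1,\ i\pm2,\ \dots,\ i\pm(2^{j-1}-1)\},$$
with the same sign throughout. All members of $T_a$ have level less than $j$, and $2^{j-2}$ of them are odd. The sets $T_a$ belonging to the links of one level are pairwise disjoint.

List the odd members of $T_a$ starting from $i\pm1$. Let $c_a$ be the largest $c$ such that each of the first $c$ of them overlaps department $i$ horizontally. We claim that
$$(\bar d_a-d_a)^+\le\frac{c_a}{w_a}+\sum_{a'\subseteq T_a}t_{a'},\tag{6}$$
where the sum runs over links.

If $c_a=2^{j-2}$, then $c_a/w_a=b_j\ge\bar d_a$, and (6) holds. Otherwise, the odd department $i':=i\pm(2c_a+1)\in T_a$ does not overlap $i$, so $|p_i-p_{i'}|\ge\bar d_a$. Among the departments $i\pm2y$, $y\in[c_a]$, at most $c_a/2^{h-2}$ have level $h$. By (4), the distance from $i\pm1$ to $i'$ in the natural single-row layout is therefore at most
$$c_ab_1+\sum_{h=2}^{j-1}\frac{c_ab_h}{2^{h-2}}\le c_a\sum_{h<j}\frac1{\omega_h}\le\frac{c_a}{w_a}.$$
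The triangle inequality along the links from $i$ to $i'$ gives $\bar d_a\le d_a+c_a/w_a+\sum_{a'\subseteq T_a}t_{a'}$. This proves (6).

Multiply (6) by $w_a$ and sum over all links. A link $a'$ is contained in $T_a$ only for links $a$ of higher level, and for at most one link of each such level. By (4), the coefficient of $t_{a'}$ in the sum is at most $w_{a'}$. Hence
$$v_1^*-v_m^*=\sum_aw_a(\bar d_a-d_a)^+-\sum_aw_at_a\le\sum_ac_a .$$

The last sum counts each overlapping pair of an even and an odd department at most once. An odd department has the minimal length, so it overlaps at most two departments in each of the other $m-1$ rows. There are $2^{s-1}$ odd departments, and thus $\sum_ac_a\le(m-1)2^s$. Together with (5) this proves the lemma. □

**Theorem 15.** *Let $m\ge2$ and let $A$ have $s$ scales. Then*
$$\frac{s}{s+40(m-1)}\le\gamma_A(m)\le\frac{8s}{8s+m-1}.$$

*Proof.* Put $r:=m-1$ and $\xi:=r/s$. We have to show $\frac1{1+40\xi}\le\gamma_A(m)\le\frac1{1+\xi/8}$.

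If $\xi\ge\frac18$, then $\frac{16}3\lceil\xi\rceil\le1+40\xi$, and Lemma 13 gives the lower bound. If $\xi<\frac18$, then $s\ge9$, and Lemma 14 gives $\gamma_A(m)\ge1-5\xi\ge\frac1{1+40\xi}$.

For the upper bound we apply Lemma 11 in two cases.

a) Let $r\le s$. Choose $r$ of the $s$ ranges $[b_j,4b_j)$ uniformly at random, and let $\Delta$ consist of the corresponding numbers $b_j/2$. Set $f_i=b_j/2$ if $\ell_i$ lies in a chosen range $[b_j,4b_j)$, and $f_i=0$ otherwise. With $g_i=0$ and $e_i=\ell_i-f_i$, this splitting is $m$-admissible. Moreover, $\mathbb Ee_i\le(1-\xi/8)\ell_i\le\ell_i/(1+\xi/8)$.

b) Let $r>s$. Put $q:=\lfloor\xi\rfloor\ge\xi/2$ and $\lambda:=1/(1+q/4)\le1/(1+\xi/8)$. Set
$$e_i=\lambda\ell_i,\qquad f_i=\lceil q/2\rceil\,\frac{e_i}4,\qquad g_i=\lfloor q/2\rfloor\,\frac{e_i}4 .$$
Let $\Delta$ contain $\lceil q/2\rceil$ copies and $\Delta'$ contain $\lfloor q/2\rfloor$ copies of each number $\lambda b_j$. These are $qs\le r$ entries in total. If $\ell_i\in[b_j,4b_j)$, then $e_i/4<\lambda b_j\le e_i$. So the splitting is $m$-admissible. □

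**Corollary 16.** *Let $m\ge2$, $\rho\ge1$ and $D:=1+2\log_2\rho$. The supremum of $v_m^*/v_1^*$ over all instances with length ratio at most $\rho$ lies between*
$$\frac{D}{D+200(m-1)}\qquad\text{and}\qquad\frac{D}{D+m-1}.$$

*Proof.* The upper bound follows from Theorem 12. For the lower bound, apply Theorem 15 to $A=\{1,4,\dots,4^{s-1}\}$ with $s=1+\lfloor\log_4\rho\rfloor$, and use $D\le1+4s\le5s$. □

In particular, the worst-case relative saving from a second row is of order $1/\log\rho$ as $\rho\to\infty$.

## 4 Conclusion and future work

The two bounds of Dahlbeck, Fischer and Hungerländer are the extreme cases of a relation governed by the variety of the department lengths. For $k$ distinct lengths and an unrestricted number of departments, we determined the worst-case ratio $v_m^*/v_1^*$ exactly if $m\le k+1$ or $k+1$ divides $m$, and asymptotically otherwise. For the DRFLP the answer is exact for every $n\ge3$ and every $k$. For a bounded length ratio or a prescribed set of lengths, we determined the ratio and its distance from one up to constant factors.

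The exact value of $\gamma(m,k)$ remains open if $k\ge2$ and $m>k+1$ is not a multiple of $k+1$. We did not optimize the constants in Theorem 15 and Corollary 16. Finally, our study is purely theoretical. It would be interesting to test the layouts of Sections 2.1 and 3.1 as start solutions for the exchange heuristics of [5].
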